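# The Number of Components Needed for Parameter Reusing in Latent Class Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A *latent class* (LC) model describes categorical data as a mixture of components, in each of which the manifest variables are independent. Its parameters are normally fitted by the EM algorithm [3], which may stop at a local maximum. Karčiauskas, Jensen and Kočka [9] addressed this by *parameter reusing*: the search for a model with $m+1$ components starts from a model with $m$ components, one of which is split. They reported that their algorithm appears to miss the global maximum and sometimes adds too many components, and they suggested merging as a remedy. An algorithm that can both split and merge may let the model grow for a while and then shrink it. We ask how far it must let the model grow.

Splitting and merging have also been studied in [14], [5], [8]. Bad local maxima are known for Gaussian mixtures [7], [2] and Bernoulli mixtures [16], and the space of nonnegative factorizations of a given size can be disconnected [13]. The closest work concerns neural networks, where spare units remove barriers between solutions [15]. Kuditipudi et al. [11] connect any two solutions that use at most half of the hidden units. They also give, for every width, data on which the optima are disconnected. These works do not determine how many components it takes to connect the best mixtures of two given sizes.

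In this paper, we find the worst-case answer for algorithms that keep the *loss*, the Kullback–Leibler divergence from the data, below a threshold. It is easy to pass from the best model with $m$ components to the best model with $m+1$ by holding $2m+1$ components, without ever exceeding the initial loss. Our main result is that **for every $m\ge5$, there are data on which $2m$ components are not enough**. Any sufficiently large sample from a suitable LC model with $m+1$ components will do, and the threshold can be any prescribed multiple of the initial loss. The bound covers all combinations of EM steps, splits, merges and replacements of components, where the old and new components of a merge or replacement are counted together.

A second example shows that the damage need not vanish for large models. To pass from $7n$ to $8n$ components, $15n$ suffice. For fixed $\alpha>0$ and large $n$, a search of the same kind with at most $(15-\alpha)n$ components can be left with a loss per record that is bounded below independently of $n$.

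## 2 Parameter Reusing with Spare Components

### 2.1 Notation and Definitions

The manifest variables $D_1,\dots,D_k$ are binary. We identify a record with the set $x$ of variables that equal 1. A model $M$ with components $h_1,\dots,h_r$ has weights $P_M(h_i)$, which may be zero, and parameters $\theta_{ij}=P_M(D_j=1|h_i)$. For data $\mathbf D$ with $N$ records and empirical distribution $P$, the *loss* of $M$ is
$$K(M)=KL(P\|P_M)=\sum_xP(x)\ln\frac{P(x)}{P_M(x)}.$$
The log-likelihood is therefore a constant minus $N\,K(M)$. The smallest loss of a model with $r$ components is denoted by $K_r$.

An *$(R,\beta)$-route* is a finite sequence of models, each with at most $R$ components and loss at most $\beta$. Consecutive models must be related by one of two moves:

- A *slide* changes the weights and parameters continuously, and the loss is at most $\beta$ throughout.
- An *exchange* jumps between two models that together contain at most $R$ distinct parameter vectors $\theta_i$. The weights may change arbitrarily.

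An EM step is a slide. Indeed, the expected complete-data log-likelihood is concave in the weights and parameters, so it is at least its initial value on the whole segment from the old model to the new one. By the EM inequality [3], the loss on this segment is at most the initial loss. A sufficiently small split [9] of a model with loss below $\beta$ is an exchange that duplicates a component, followed by a slide. Merging, deleting, inserting and replacing components are exchanges.

We write $\|P-Q\|$ for the total variation distance and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. We use the standard inequalities $\|P-Q\|^2\le H(P,Q)^2\le KL(P\|Q)$.

To *smooth* a model by $\kappa\in(0,1)$ is to replace every $\theta_{ij}$ by $(1-\kappa)\theta_{ij}+\kappa/2$. Each record keeps at least a fraction $(1-\kappa)^k$ of its probability, so the loss grows by at most $-k\ln(1-\kappa)$.

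### 2.2 A Sufficient Number of Components

The following upper bound combines the concavity of the mixture likelihood [12] with the argument used for networks in [11], [15].

**Theorem 1** *Let $M$ and $M'$ have $r$ and $r'$ components, with $K(M')\le K(M)<\infty$. There is an $(r+r',K(M))$-route from $M$ to $M'$ that uses only splits into identical halves, slides, and deletions of components of weight zero.*

**Proof.** Split a component of $M$ a total of $r'$ times, and slide the weight of the new copies back to the original. Slide the parameters of the copies to those of $M'$. So far the distribution has not changed. Now slide the weights so that it becomes $(1-\pi)P_M+\pi P_{M'}$, with $\pi$ going from 0 to 1. The loss is convex in $\pi$, so it never exceeds $K(M)$. Finally, delete the old components. ∎

### 2.3 Construction of Hard Data

We use sparse records, which can be viewed as very short documents. The true model and a smaller decoy will be almost indistinguishable on documents of at most $d$ words, and longer documents will be rare. Matching low-order moments is a standard source of hard mixtures [1]. That the likelihood gives priority to low-order moments when the signal is weak is known for Gaussian mixtures [10]. We need, in addition, that all good ways of fitting the short documents resemble one of the two models, or contain both.

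Let $V$ be a finite set of *words*. A *profile* is a probability distribution on $V$. A *design* $\mu$ is a probability distribution on finitely many profiles, and $|\mu|$ is their number. Let
$$\mu^{(t)}=\sum_z\mu(z)z^{\otimes t}$$
be the distribution of $t$ words drawn independently from one random profile.

For $d\in\{2,3\}$, $\Gamma\ge1$, $\epsilon\in(0,1]$ and positive integers $a,b$, we call a pair of designs $(\mu,\nu)$ a *trap* if the following conditions hold.

- **(T1)** $\nu^{(d)}=\mu^{(d)}$.
- **(T2)** Each profile $z$ of $\nu$ can be replaced by a profile $\tilde z$ of the same weight so that the resulting design $\tilde\nu$ satisfies $\mu^{(t)}\le\Gamma^t\tilde\nu^{(t)}$ entrywise for all $t\ge1$.
- **(T3)** There are pairwise disjoint open sets of profiles, divided into *A-regions* and *B-regions*, with the following property. Say that a set of profiles has *type A* if it meets at least $a$ A-regions, and *type B* if it meets at least $b$ B-regions. For every design $\omega$:
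  - if $\|\omega^{(d)}-\mu^{(d)}\|\le\epsilon$, then the support of $\omega$ has type A or type B;
  - if $\|\omega^{(d+1)}-\mu^{(d+1)}\|\le\epsilon$, then it has type B.

To turn a design $\mu$ into an LC model, fix $\tau\in(0,\frac12]$ and a positive integer $L$. Make $L$ binary variables $(v,1),\dots,(v,L)$ for each word $v$. For each profile $z$, make a component in which $(v,l)$ equals 1 with odds $\tau z(v)/L$. Give this component a weight proportional to $\mu(z)\prod_v(1+\tau z(v)/L)^L$. The distribution of the model is $P_\mu=F_\mu/Z_\mu$, where
$$F_\mu(x)=\Big(\frac\tau L\Big)^{|x|}\sum_z\mu(z)\prod_{(v,l)\in x}z(v),\qquad Z_\mu=\sum_z\mu(z)\prod_v\Big(1+\frac{\tau z(v)}L\Big)^L.$$
From $u-u^2/2\le\ln(1+u)\le u$ we get
$$1\le e^{\tau-\tau^2/(2L)}\le Z_\mu\le e^\tau. \tag{1}$$

Consider drawing a profile from $\mu$ and then $t$ variables independently, each by drawing a word from the profile and a uniform copy of that word. The sum of $F_\mu(x)$ over $|x|=t$ is $\tau^t/t!$ times the probability that these variables are distinct. Hence
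$$e^{-\tau}\frac{\tau^t}{t!}\Big(1-\frac1L\binom t2\Big)\le P_\mu(|x|=t)\le\frac{\tau^t}{t!}. \tag{2}$$

The first lemma shows that the decoy fits well.

**Lemma 1** *If (T1) and (T2) hold and $L\ge\tau^{-d}$, then some model $M$ with $|\nu|$ components satisfies*
$$KL(P_\mu\|P_M)\le\tau^{d+1}\big(3+\ln(\Gamma/\tau^d)\big).$$

**Proof.** Put $\eta=\tau^d$. Obtain $\nu'$ from $\nu$ by replacing each $z$ by $(1-\eta)z+\eta\tilde z$, and let $M$ be the model of $\nu'$. By (T1), $F_{\nu'}(x)\ge(1-\eta)^{|x|}F_\mu(x)$ when $|x|\le d$. By (T2), $F_{\nu'}(x)\ge(\eta/\Gamma)^{|x|}F_\mu(x)$ for all $x$.

The mean of $|x|$ under $P_\mu$ is at most $\tau$, and $-\ln(1-\eta)\le2\eta$. Together with (1) and (2), this gives
$$KL(P_\mu\|P_{\nu'})=\ln\frac{Z_{\nu'}}{Z_\mu}+\sum_xP_\mu(x)\ln\frac{F_\mu(x)}{F_{\nu'}(x)}\le\frac{\tau^2}{2L}+2\eta\tau+\ln\frac\Gamma\eta\sum_{t>d}\frac{t\,\tau^t}{t!}.$$
The first term is at most $\tau^{d+1}$. The last sum is at most $\tau^{d+1}e^\tau/d!\le\tau^{d+1}$. ∎

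A competing model need not treat the copies of a word alike. For any component $h_i$ with all parameters in $(0,1)$, define
$$o_{ij}=\frac{\theta_{ij}}{1-\theta_{ij}},\qquad\sigma_{ij}=\frac{o_{ij}}{\sum_{j'}o_{ij'}},\qquad z_i(v)=\sum_{l=1}^L\sigma_{i,(v,l)}.$$
We call $z_i$ the *profile of $h_i$*. It depends continuously on $\theta_i$. The next proof compares sampling with and without replacement, as in [4].

**Lemma 2** *Let $M$ have $r$ components, with all parameters in $(0,1)$. Let $t\in\{2,3,4\}$, $0<\delta\le1/200$ and $L\ge r/\delta$. If $H(P_\mu,P_M)\le\delta\tau^{t/2}$, then some design $\omega$ supported on the profiles of $M$ satisfies $\|\omega^{(t)}-\mu^{(t)}\|\le200\delta$.*

**Proof.** Let $E$ be the event $|x|=t$. By (2), $P_\mu(E)\ge\tau^t/100$. Let $f$ and $g$ be the restrictions of $\sqrt{P_\mu}$ and $\sqrt{P_M}$ to $E$. Then
$$\|P_\mu(\cdot|E)-P_M(\cdot|E)\|\le\Big\|\frac f{\|f\|_2}-\frac g{\|g\|_2}\Big\|_2\le\frac{2\|f-g\|_2}{\|f\|_2}\le20\delta. \tag{3}$$

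Give $z_i$ the weight $\omega_i=P_M(h_i|E)$. On the event $E$, list the elements of $x$ in random order and record their words.

Under $P_\mu(\cdot|E)$, the list of variables is the sample described before (2), conditioned on having no repetition. So the list of words is within distance $6/L\le6\delta$ of $\mu^{(t)}$.

Under $P_M(\cdot|E,h_i)$, the list consists of $t$ independent draws from $\sigma_i$, again conditioned on having no repetition. So the list of words is within distance $6\sigma_{ij_i}$ of $z_i^{\otimes t}$, where $j_i$ maximizes $\sigma_{ij}$.

It remains to bound the average of $\sigma_{ij_i}$. Let $e_s$ be the $s$-th elementary symmetric polynomial in the odds $o_{ij}$ with $j\ne j_i$. Since $e_t\le e_1e_{t-1}$,
$$P_M(j_i\in x|E,h_i)=\frac{o_{ij_i}e_{t-1}}{o_{ij_i}e_{t-1}+e_t}\ge\frac{o_{ij_i}}{o_{ij_i}+e_1}=\sigma_{ij_i}.$$
Let $J=\{j_1,\dots,j_r\}$. By symmetry among the copies, each variable belongs to $x$ with probability at most $t/L$ under $P_\mu(\cdot|E)$. Using (3), we obtain
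$$\sum_i\omega_i\sigma_{ij_i}\le P_M(x\cap J\ne\emptyset\,|\,E)\le\frac{tr}L+20\delta\le24\delta.$$
Altogether, $\|\omega^{(t)}-\mu^{(t)}\|\le6\cdot24\delta+20\delta+6\delta\le200\delta$. ∎

**Lemma 3** *Let $(\mu,\nu)$ be a trap and let $\Lambda\ge2$. There are numbers $\beta>\gamma>0$ and $C$, depending only on $d,\Gamma,\epsilon,\Lambda$, and a model $M^*$ with $|\mu|$ components and at most $C(a+b)|V|$ variables, such that for all data with $P$ in some neighbourhood of $P_{M^*}$:*

1. *$K_{|\nu|}<\beta/\Lambda$ and $K_{|\mu|}<\gamma/\Lambda$;*
2. *on an $(a+b-1,\beta)$-route that starts with fewer than $b$ components, every model has loss greater than $\gamma$.*

**Proof.** Put
$$\delta=\epsilon/200,\qquad\beta=\delta^2\tau^d/9,\qquad\gamma=\tau\beta,\qquad L=\lceil(a+b)/\delta+\tau^{-d}\rceil.$$
Choose $\tau$ so small that the bound in Lemma 1 is less than $\beta/\Lambda$. Let $M^*$ be the model of $\mu$.

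When $P=P_\mu$, the two inequalities in part 1 are witnessed by the model of Lemma 1 and by $M^*$. They remain true if these models are slightly smoothed. The loss of a smoothed model is continuous in $P$, so part 1 holds in a neighbourhood of $P_\mu$. Shrink the neighbourhood so that $H(P,P_\mu)^2\le\gamma$ in it.

For part 2, smooth every model on the route, including those inside slides, by one $\kappa$ with $-k\ln(1-\kappa)\le\gamma$. Every smoothed model $M$ satisfies
$$H(P_\mu,P_M)\le\sqrt\gamma+\sqrt{\beta+\gamma}\le3\sqrt\beta=\delta\tau^{d/2}.$$
By Lemma 2 and (T3), its set of profiles has type A or type B. The regions are disjoint, so no set of at most $a+b-1$ profiles has both types.

The first model has too few components for type B, so it has type A. Each move preserves this:

- In an exchange from a model of type A, the union of the two sets of profiles has type A and at most $a+b-1$ elements. So the new model cannot have type B.
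- In a slide, the times of type A and the times of type B are disjoint open sets that cover an interval. So one of them is empty.

Thus no model on the route has type B. But a model with loss at most $\gamma$ would satisfy $H(P_\mu,P_M)\le3\sqrt\gamma=\delta\tau^{(d+1)/2}$ after smoothing. By Lemma 2 with $t=d+1$ and (T3), it would have type B. ∎

## 3 Lower Bounds

### 3.1 The Exact Number of Components

**Theorem 2** *For every $m\ge5$ and $\Lambda\ge2$, there are an LC model $M^*$ with $m+1$ components and numbers $\beta>\gamma>0$ such that, for all data with $P$ in some neighbourhood of $P_{M^*}$:*

1. *$K_m<\beta/\Lambda$ and $K_{m+1}<\gamma/\Lambda$;*
2. *on a $(2m,\beta)$-route that starts with at most $m$ components, every model has loss greater than $\gamma$.*

*In particular, no $(2m,\Lambda K_m)$-route leads from a best model with $m$ components to a best model with $m+1$ components.*

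**Proof.** By Lemma 3, it suffices to build a trap with $|\nu|=a=m$ and $|\mu|=b=m+1$. We take $d=2$.

*The designs.* Use coordinates $(\xi,\zeta,y)\in\mathbb R^{m-4}\times\mathbb R^2\times\mathbb R$. Let $U$ be the $m-3$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{m-4}$. Let $T$ and $S$ be the vertices of an equilateral triangle and a square inscribed in the unit circle. Form four groups of points:
$$U_\pm=U\times\{0\}\times\{\pm1\},\qquad T_+=\{0\}\times T\times\{1\},\qquad S_-=\{0\}\times S\times\{-1\}.$$
Let $\nu$ spread mass $\frac12$ uniformly over each of $U_-$ and $T_+$. Let $\mu$ do the same with $U_+$ and $S_-$. Their supports are disjoint and have $m$ and $m+1$ points.

Both distributions have mean zero. Under both, the cross moments of $\xi$, $\zeta$ and $y$ of degree two vanish, and
$$\mathbb E\,\xi\xi^\top=\frac I{2(m-4)},\qquad\mathbb E\,\zeta\zeta^\top=\frac I4,\qquad\mathbb E\,y^2=1.$$
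So they agree on all polynomials of degree at most two. They differ on the cubic $y\|\xi\|_2^2$.

Let $\Pi$ be the convex hull of the $2m+1$ points. Write its facet inequalities as $f_v\ge0$, scaled so that $\sum_vf_v\le1$ on $\Pi$, and add the function $1-\sum_vf_v$. These functions are the coordinates of an injective affine map, and a point is mapped to a probability vector exactly when it lies in $\Pi$. Taking the functions as words, we regard the points of $\Pi$ as profiles. Then (T1) holds and $\mu^{(3)}\ne\nu^{(3)}$. Condition (T2) holds with $\Gamma=|V|$ and every $\tilde z$ uniform.

*Exact fits.* We claim that every probability measure $\omega$ on profiles with $\omega^{(2)}=\mu^{(2)}$ equals $\pi\nu+(1-\pi)\mu$ for some $\pi\in[0,1]$.

Such an $\omega$ agrees with $\mu$ on polynomials of degree at most two. Apply this to the squares of the affine functions that vanish on $\Pi$. It follows that $\omega$ is supported on the affine hull of $\Pi$, and hence on $\Pi$. On $\Pi$, the polynomial $2-\|\xi\|_2^2-\|\zeta\|_2^2-y^2$ is nonnegative and vanishes only at the $2m+1$ points. Its mean is zero, so $\omega$ is supported on these points.

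Next use $\mathbb E(1\pm y)\xi=0$ and $\mathbb E(1\pm y)\zeta=0$. These equations make the weights constant on each of $U_+$, $U_-$ and $T_+$, and equal at opposite vertices of $S_-$. Since $\mathbb E\,\zeta\zeta^\top$ is a multiple of $I$, the weights are also constant on $S_-$. Finally, $\mathbb E\,y=0$ and $\mathbb E\|\xi\|_2^2=\frac12$ give
$$\omega(U_-)+\omega(S_-)=\omega(U_+)+\omega(T_+)=\omega(U_-)+\omega(U_+)=\tfrac12.$$
Hence $\omega(U_-)=\omega(T_+)$ and $\omega(U_+)=\omega(S_-)$, which proves the claim.

*Condition (T3).* Take disjoint open neighbourhoods of the points of $\nu$ as A-regions and of the points of $\mu$ as B-regions. Suppose that the first implication in (T3) fails for every $\epsilon$. Take counterexamples with $\epsilon\to0$. The set of profiles is compact, so a subsequence converges weakly, and by the claim its limit is $\pi\nu+(1-\pi)\mu$.

The limit gives positive mass to all A-regions or to all B-regions. The regions are open, so the same holds for the late terms of the subsequence. This is a contradiction.

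For the second implication, the limit also has the same third moments as $\mu$. This forces $\pi=0$, and the same argument applies. So (T3) holds for some $\epsilon>0$. ∎

By the law of large numbers, a sample from $M^*$ almost surely satisfies Theorem 2 from some size on. Together with Theorem 1, this shows that the worst-case number of components is exactly $2m+1$.

### 3.2 A Loss That Does Not Vanish

The proof above gives no control of $\gamma$ as $m$ grows. The next example does. It uses two copies of the "bars" pattern familiar from topic models [6].

**Theorem 3** *For every $\alpha\in(0,1)$ and $\Lambda\ge2$, there are constants $\beta>\gamma>0$ with the following property. For every sufficiently large $n$, there is an LC model $M^*$ with $8n$ components and $O(n^3)$ variables such that, for all data with $P$ in some neighbourhood of $P_{M^*}$:*

1. *$K_{7n}<\beta/\Lambda$ and $K_{8n}<\gamma/\Lambda$;*
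2. *on a $(\lfloor(15-\alpha)n\rfloor,\beta)$-route that starts with at most $7n$ components, every model has loss greater than $\gamma$.*

**Proof.** We build a trap with
$$d=3,\qquad\Gamma=3,\qquad a=\lceil(7-\alpha/3)n\rceil,\qquad b=\lceil(8-\alpha/3)n\rceil,$$
with $|V|=2n^2+6$, and with $\epsilon$ depending only on $\alpha$. Since $b>7n$ and $a+b>(15-\alpha)n$, Lemma 3 then gives the theorem.

*The designs.* The words are the cells of two grids. The grid $G$ has $2n$ rows and $n$ columns. The grid $G'$ has rows $X_1,X_2$ and columns $Y_1,Y_2,Y_3$. A *line* is a row or a column, and $u_\ell$ is the uniform distribution on the line $\ell$.

Both designs use profiles $\frac12(u_\ell+u_{\ell'})$, where $\ell$ is a line of $G$ and $\ell'$ is a line of $G'$. A fair coin chooses the direction of $\ell$, and $\ell$ is uniform among the lines of that direction. Under $\nu$, the line $\ell'$ is uniform among those *parallel* to $\ell$. Under $\mu$, it is uniform among those *perpendicular* to $\ell$. Thus $|\nu|=4n+3n=7n$ and $|\mu|=6n+2n=8n$.

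Among three words, one of the grids receives at most one. Given the line in the other grid, this word is uniform on its own grid under both designs. Each line separately has the same distribution under both designs, so (T1) holds. For (T2), replace $u_{\ell'}$ by the uniform distribution on $G'$, which is at least $u_{\ell''}/3$ for every line $\ell''$ of $G'$.

*The regions.* Write a profile as $\lambda p+(1-\lambda)q$, where $p$ and $q$ are distributions on $G$ and $G'$. If $\lambda\in\{0,1\}$, choose the undetermined one arbitrarily. Let $s_\ell(p)$ be the probability that two independent draws from $p$ are distinct cells of $\ell$. The region with *label* $(\ell,\ell')$ is defined by
$$0<\lambda<1,\qquad s_\ell(p)>\tfrac12,\qquad\|q-u_{\ell'}\|<\tfrac14.$$
These regions are open. They are disjoint because $\sum_\ell s_\ell(p)\le1$ and the five distributions $u_{\ell'}$ are at distance at least $\frac23$ from each other. Parallel labels give the A-regions and perpendicular labels give the B-regions.

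To prove (T3), let $\|\omega^{(3)}-\mu^{(3)}\|\le\epsilon$, and let $\mathbb E$ denote the mean under $\omega$. We write $\approx$ between quantities whose difference tends to zero as $\epsilon\to0$ and $n\to\infty$, uniformly in $\omega$ and in all other choices.

A *test* is a function with values in $[-1,1]$ of at most three independent cells, each drawn from a specified one of $p$ and $q$. The quantity $(\lambda-\frac12)^2$ is the mean of a bounded function of two words, and it vanishes under $\mu$. So $\mathbb E|\lambda-\frac12|\approx0$. Extend a test with $i$ cells from $p$ and $j$ cells from $q$ by zero to all tuples of words. This multiplies its mean for a given profile by $\lambda^i(1-\lambda)^j$. Consequently, every test has approximately the same mean under $\omega$ as under $\mu$.

*Step 1: almost all profiles have a label.* Let $\Delta(p)$ be the probability that two draws from $p$ share neither a row nor a column. Under $\mu$ this never happens, and two draws coincide with probability at most $1/n$. Hence $\mathbb E\,\Delta(p)\approx0$ and $\mathbb E\sum_cp(c)^2\approx0$.

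For any $p$, there is a cell whose row and column together have mass at least $1-\Delta$. Remove this cell, and let $g,g'$ be the remaining masses of its row and its column. Then $2gg'\le\Delta$, so one of the two lines has mass at least $1-2\sqrt\Delta$. For that line, $s_\ell(p)\ge1-4\sqrt\Delta-\sum_cp(c)^2$. Therefore
$$\mathbb E\max_\ell s_\ell(p)\approx1. \tag{4}$$

On the small grid, consider
$$\Phi(q)=\Delta(q)+\sum_{i,i',j,j'}(q_{ij}+q_{i'j'}-q_{ij'}-q_{i'j})^2.$$
This is a fixed linear combination of means of tests, and it is nonnegative. It vanishes exactly when $q$ is supported on a line and is uniform on it. So $\mathbb E\,\Phi(q)\approx0$, and compactness of the set of distributions on six cells gives
$$\mathbb E\min_{\ell'}\|q-u_{\ell'}\|\approx0. \tag{5}$$

By (4) and (5), the unlabelled profiles have mass $\approx0$. Moreover, when evaluating a test on profiles with label $(\ell,\ell')$, we may assume that $q=u_{\ell'}$ and that up to two draws from $p$ are distinct cells of $\ell$. The total error is $\approx0$.

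*Step 2: the masses of the labels.* Let $W(\ell,\ell')$ be the mass that $\omega$ gives to the region $(\ell,\ell')$. Let $W(\mathrm{row},\ell')$ and $W(\mathrm{col},\ell')$ be its sums over the rows and over the columns of $G$.

Let $I_{\ell'}$ indicate that two draws from $q$ are distinct cells of $\ell'$. Its mean is $\frac12$ or $\frac23$ at $u_{\ell'}$, and zero at the other four lines. These tests give
$$W(\mathrm{row},X_i)+W(\mathrm{col},X_i)\approx\tfrac14,\qquad W(\mathrm{row},Y_j)+W(\mathrm{col},Y_j)\approx\tfrac16.$$
Next, test whether two draws from $p$ are distinct cells of one row and a draw from $q$ is the cell $(i,j)$. This gives
$$\tfrac13W(\mathrm{row},X_i)+\tfrac12W(\mathrm{row},Y_j)\approx\tfrac1{12}\qquad\text{for all }i,j.$$
With $\pi=4W(\mathrm{row},X_1)$, these equations yield
$$\begin{aligned}W(\mathrm{row},X_i)&\approx\pi/4,&W(\mathrm{col},Y_j)&\approx\pi/6,\\W(\mathrm{col},X_i)&\approx(1-\pi)/4,&W(\mathrm{row},Y_j)&\approx(1-\pi)/6.\end{aligned} \tag{6}$$

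*Step 3: few labels are missing.* Fix $\ell'$. Call a row $\ell$ of $G$ *missing* if $W(\ell,\ell')=0$, and let $\phi$ be the fraction of missing rows. Define $f$ on $G$ to be $\phi-1$ in the missing rows and $\phi$ elsewhere. It averages to zero on every column. Write $p(f)$ for its mean under $p$.

First use the test $f(c)f(c')\mathbf 1[c,c'\text{ share a column}]$, with both cells drawn from $p$. Its mean under $\mu$ is at most $1/n$ in absolute value. By Step 1, its mean under $\omega$ is approximately $\mathbb E[p(f)^2;\ \ell\text{ is a column}]$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\,|p(f)|;\ \ell\text{ is a column}]\approx0. \tag{7}$$

Now use the test $f(c)I_{\ell'}$. Its mean under $\mu$ is zero, because $c$ is uniform on $G$ given the line in $G'$. Under $\omega$, only labels whose second line is $\ell'$ contribute, up to an error $\approx0$. Those whose first line is a column contribute $\approx0$, by (7). Those whose first line is a row and which have positive mass have $f=\phi$ on that row. We conclude that
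$$\phi\,W(\mathrm{row},\ell')\approx0. \tag{8}$$
The same argument applies with rows and columns interchanged.

*Step 4: the types.* Take $\epsilon$ small and $n$ large. If $\pi\ge\frac12$, the five masses in the first line of (6) are at least $\frac1{13}$. By (8), only a fraction $\approx0$ of the $7n$ parallel labels are missing, so the support of $\omega$ has type A. If $\pi<\frac12$, the second line of (6) gives type B in the same way.

Finally, suppose that $\|\omega^{(4)}-\mu^{(4)}\|\le\epsilon$. All of the above still applies, and tests with four cells are now allowed. Test whether two draws from $p$ are distinct cells of one row and two draws from $q$ are distinct cells of $X_1$. This never happens under $\mu$. Under $\omega$ it has probability $\approx\frac23W(\mathrm{row},X_1)$. Hence $\pi\approx0$, and the support has type B. This proves (T3). ∎

## 4 Discussion

Adding a merge operation does not make parameter reusing exact. Consider the algorithm of [9] with maximum likelihood EM and small splits, extended by any merges or replacements that keep the loss below $\beta$. On the data of Theorem 2, it cannot return the global maximum for $m$ components and then for $m+1$ unless it holds $2m+1$ components in between. That is as many as the old and the new model together. Each model it can reach with fewer components falls short of the best $(m+1)$-component log-likelihood by at least $N\gamma/2$. A penalty that grows more slowly than $N$, such as that of BIC, cannot make up the difference for large samples.

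A better starting model can also need more room than a worse one. By Theorem 1, the one-component model reaches the same optimum with $m+2$ components, without exceeding its own initial loss. The best model with $m$ components needs $2m+1$.

Our bounds concern searches that keep the loss below $\beta$, and they do not assert computational hardness. They do not cover random restarts, or a perturbation that takes the loss above $\beta$ before EM is run. A split of fixed radius, as in the experiments of [9], may be such a perturbation. We have not estimated the sample size that the examples require. The exact number of components for $m\le4$ also remains open.
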